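# Pure Exploration for Assignments under Full-Bandit Feedback with a Linear Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trials are needed to find a good assignment of $n$ candidates to $n$ positions when each trial reveals only the noisy total reward of a complete assignment. The reward matrix is an arbitrary real matrix whose rows and columns have Euclidean norm at most $\rho$, and the noise is $\sigma$-sub-Gaussian. We prove that the minimax sample complexity of reaching expected error $\varepsilon$ per position is
$$\Theta\big(n(\rho^2+\sigma^2)/\varepsilon^2\big)$$
whenever $\rho n^{-\alpha}\le\varepsilon\le\rho/16$, for any fixed $\alpha<1/2$. The bound has no logarithmic factor, although there are $n^2$ unknown rewards, and a polynomial-time algorithm attains it. When the optimal assignment is separated from the other entries, we identify it exactly at the same rate, with only an additive cost for the confidence level. Earlier linear bounds for Mastermind-type problems rely on integer answers. For real-valued signals, the best adaptive sparse recovery bounds known to us lose a factor $\log\log n$, even with unrestricted linear measurements.

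## 1. Introduction

Pure exploration asks a learner to find a good action from few samples. In its combinatorial form (Chen et al., 2014), an action is a set of base arms, such as a path or a matching. Often only the total reward of the set is observed: a team receives one score, and its members' contributions remain hidden. This is known as full-bandit feedback (Du et al., 2021).

We consider assignments of $n$ candidates to $n$ positions. Methods that estimate the whole reward function by least squares begin with about $n^2$ samples. If rows and columns have bounded norm, random assignments and a union bound reduce the cost to $O(n\log n)$ at constant accuracy. Our question is whether $O(n)$ samples suffice.

The logarithm is difficult to remove by elimination. As the learner concentrates on promising pairs, more large unknown rewards enter each sample and obscure one another. Even the noiseless case of a hidden permutation matrix is nontrivial. It is the game of permutation Mastermind, for which Larcher et al. (2022) list the gap between $\Omega(n)$ and $O(n\log n)$ as open. The linear strategies for ordinary Mastermind separate simultaneous searches by the parity of the answers, which has no counterpart for unknown real rewards.

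We instead superimpose searches at different amplitudes and postpone their decoding. A search is decoded only after all stronger searches in the same samples have finished, and their rewards have been measured and subtracted. This gives three results.

1. We locate large entries of a real $N\times N$ matrix with $O(N)$ noisy queries supported on matchings (Theorem 1).
2. We give a polynomial-time algorithm, **Assign-PAC**, with sample complexity $O(n(\rho^2+\sigma^2)/\varepsilon^2)$, and prove a matching lower bound (Theorems 2 and 4). No planted solution, sparsity or integrality is assumed.
3. For instances with separation $\Delta$, we give an algorithm, **Assign-Exact**, with expected sample complexity $O(n(\rho^2+\sigma^2)/\Delta^2+\sigma^2\Delta^{-2}\ln(1/\delta))$ (Theorem 3).

### 1.1 Related Works

**Combinatorial pure exploration.** Du et al. (2021) give polynomial-time algorithms for full-bandit feedback, and Katz-Samuels et al. (2020) give Gaussian-width bounds for linear bandits. These methods use designs that span the action set, which here has dimension $(n-1)^2+1$. Kuroki et al. (2020) ask whether efficient algorithms must use more samples than information theory requires. For our class of assignment problems, we show that there is no such gap in the minimax sense. We do not address instance-wise optimality.

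**Mastermind.** A hidden permutation can be found with $O(n\log n)$ permutation queries (Ko & Teng, 1986; El Ouali et al., 2018). This order is optimal without adaptivity (Glazik et al., 2021; Larcher et al., 2022). When queries may repeat colors, Doerr et al. (2016) obtain $O(n\log\log n)$ and Martinsson & Su (2020) obtain $O(n)$. The idea of letting searches at different depths share queries is due to Martinsson & Su. Martinsson (2022) extends it to general games with integer feedback and announces an optimal solution of permutation Mastermind. A randomized solution of that game follows from Theorem 3, but we claim no priority for this special case. Our contribution concerns real rewards.

**Adaptive sparse recovery.** Indyk et al. (2011) recover $k$ large coordinates in dimension $d$ with $O(k\log\log(d/k))$ adaptive linear measurements. We use their idea of shrinking a candidate set at a doubly exponential rate. Later work improves the dependence on accuracy and rounds (Nakos et al., 2018; Kamath & Price, 2019). For the task of Theorem 1, these methods use $O(N\log\log N)$ measurements with unrestricted real coefficients. We use $O(N)$ measurements, each a signed matching.

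## 2. Problem Formulation

Rows of an unknown matrix $\theta\in\mathbb R^{n\times n}$ represent positions, and columns represent candidates. A *line* is a row or a column. A *matching* is a set of cells with at most one cell in each line, and an *assignment* is a matching of size $n$. We write $\theta(M)=\sum_{e\in M}\theta_e$. The *degree* of a set of cells is the largest number of its cells in one line.

We assume that every line of $\theta$ has Euclidean norm at most $\rho$. Doubly stochastic matrices, for example, satisfy this with $\rho=1$.

In one sample, the learner chooses an assignment $\pi$ and observes $\theta(\pi)+\xi$. Conditionally on the past and the learner's random coins, the noise is $\sigma$-sub-Gaussian: $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. The environment sees the coins only through the chosen assignments. The learner knows $\rho$ and $\sigma$, and $\sigma=0$ is allowed. Let $\pi^*$ be an optimal assignment.

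**Approximate identification.** An algorithm is *$\varepsilon$-accurate* if, on every instance, its output satisfies
$$\mathbb E[\theta(\pi^*)-\theta(\hat\pi)]\le\varepsilon n .$$

**Exact identification.** An instance is *$\Delta$-separated* if $\theta_e\ge\Delta$ for $e\in\pi^*$ and $|\theta_e|\le\Delta/8$ otherwise. Given $\Delta$ and $\delta$, the learner must return $\pi^*$ with probability at least $1-\delta$.

Throughout, $\alpha\in(0,1/2)$ is fixed and $n$ exceeds a constant depending on $\alpha$. Constants in the theorems depend only on $\alpha$. Running time counts real arithmetic operations.

## 3. Efficient Exploration for Assignments

We first reduce the problem to locating large entries of a matrix. We then give the two algorithms and the lower bound. Section 4 implements the locating procedure.

### 3.1 Reduction to Locating Large Entries

A *signed query* to $X\in\mathbb R^{N\times N}$ is a matrix $q\in\{0,\pm1\}^{N\times N}$ supported on a matching. Its answer is $\langle q,X\rangle$ plus conditionally $1$-sub-Gaussian noise.

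**Definition 1 (Regular matrix).** A cell $f$ is *big* if $|X_f|\ge1/4$. The matrix $X$ is *regular* if $\|X\|_F^2\le N$ and every line has at most $4\sqrt N$ big cells.

**Theorem 1 (Locate).** *There is a polynomial-time algorithm that always makes $O(N)$ signed queries and returns a set of $O(N)$ cells of degree $O(N^{0.99})$. If $X$ is regular, each cell $e$ with $1\le|X_e|\le5$ is returned with probability at least $1/4$.*

Two devices connect signed queries to assignments.

**Rectangles.** For $i\ne i'$ and $j\ne j'$, the rectangle $(i,j;i',j')$ has value
$$\theta_{ij}+\theta_{i'j'}-\theta_{ij'}-\theta_{i'j}.$$
A signed sum of rectangles on disjoint lines equals $\theta(\pi^+)-\theta(\pi^-)$ for two assignments. They use opposite diagonals of each rectangle, according to its sign, and agree elsewhere. Two samples therefore measure the sum with $\sqrt2\sigma$-sub-Gaussian noise.

**Hadamard design (Hotelling, 1944).** Let $q_1,\dots,q_m$ be queries on disjoint lines. Let $W$ be a Hadamard matrix of order $H\ge m$, where $H$ is a power of two. Ask $\sum_g W_{hg}q_g$ for each $h\le H$, and call the answer $y_h$. By orthogonality, $H^{-1}\sum_hW_{hg}y_h$ answers $q_g$ with its sub-Gaussian parameter divided by $\sqrt H$.

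These devices and Theorem 1 give two subroutines.

**Lemma 1 (Search).** *Let $R$ and $C$ be sets of $m$ rows and $m$ columns, and let $0<\tau\le\rho$. With $O(m(\rho^2+\sigma^2)/\tau^2)$ samples, $\mathsf{Search}(R,C,\tau)$ returns a subset of $R\times C$ of size $O(m\rho^2/\tau^2)$ and degree $O(m^{0.99}(\rho/\tau)^{0.02})$. Each $e\in R\times C$ with $\tau\le\theta_e\le2\tau$ is included with probability at least $1/8$.*

**Lemma 2 (Estimate).** *Let $\Gamma$ be a set of cells of degree $D$, and let $\zeta\ge\rho n^{-\alpha}/6$. With $O(|\Gamma|+D\sigma^2\zeta^{-2}\ln n)$ samples, $\mathsf{Estimate}(\Gamma,\zeta)$ returns estimates that, with probability at least $1-n^{-3}$, satisfy $|\hat\theta_e-\theta_e|\le\zeta$ for all $e\in\Gamma$.*

### 3.2 Efficient Approximate Algorithm

The algorithm searches once for each magnitude and repeats the searches for larger rewards. Such rewards are more costly to miss, but also cheaper to find.

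> **Algorithm 1: Assign-PAC**
>
> 1. Set $\zeta=\varepsilon/6$.
> 2. For $s=1,\dots,\lfloor\log_2(\rho/\zeta)\rfloor$, run $\mathsf{Search}([n],[n],2^s\zeta)$ a total of $6s$ times. Let $\Gamma$ be the union of all outputs.
> 3. Compute $\hat\theta=\mathsf{Estimate}(\Gamma,\zeta)$.
> 4. Find a matching in $\Gamma$, of any size, with maximum $\hat\theta$-weight.
> 5. Complete it uniformly at random and return the assignment.

**Theorem 2 (Assign-PAC).** *For $\rho n^{-\alpha}\le\varepsilon\le\rho$, Assign-PAC is $\varepsilon$-accurate and always uses*
$$O\left(\frac{n(\rho^2+\sigma^2)}{\varepsilon^2}\right)$$
*samples. Its running time is polynomial in this bound.*

The algorithm uses only rectangle values. Its guarantee therefore also holds for rewards $a_i+b_j+\theta_{ij}$, with arbitrary unknown position effects $a_i$ and candidate effects $b_j$.

### 3.3 Efficient Exact Algorithm

On a separated instance, we can remove the lines of each large entry we find and continue on a smaller matrix. We do this at constant confidence and then verify the result. This division into exploration and verification is due to Karnin (2016), and was applied to candidate-position matchings by Chen et al. (2020).

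> **Algorithm 2: Assign-Exact**
>
> For attempts $a=1,2,\dots$:
>
> 1. Set $R=C=[n]$.
> 2. While $R\ne\emptyset$, for at most $\lceil20\ln n\rceil$ iterations:
>    - Let $\Gamma$ be the union of $\mathsf{Search}(R,C,2^s\Delta)$ over all $s\ge0$ with $2^s\Delta\le\rho$.
>    - Run $\mathsf{Estimate}(\Gamma,\Delta/4)$. Accept the cells with estimate at least $\Delta/2$, and remove their lines from $R$ and $C$.
> 3. Abandon the attempt if the accepted cells do not form an assignment $\pi$. Also abandon it as soon as two accepted cells share a line or Step 2 uses $C_0n(\rho^2+\sigma^2)/\Delta^2$ samples, for a large constant $C_0$.
> 4. Estimate the rectangles $(i,\pi(i);i+1,\pi(i+t))$, for $i\in[n]$ and $t\in\{2,3\}$, with indices modulo $n$. Use accuracy $\Delta/20$ and total failure probability $\delta2^{-a-2}$. Return $\pi$ if all estimates are at least $9\Delta/16$.

**Theorem 3 (Assign-Exact).** *On a $\Delta$-separated instance with $\Delta\ge\rho n^{-\alpha}$, Assign-Exact returns $\pi^*$ with probability at least $1-\delta$. Its expected sample complexity is*
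$$O\left(\frac{n(\rho^2+\sigma^2)}{\Delta^2}+\frac{\sigma^2}{\Delta^2}\ln\frac1\delta\right).$$

For example, a hidden assignment with unknown real weights in $[1,2]$ can be found under unit Gaussian noise with $O(n+\ln(1/\delta))$ expected samples.

### 3.4 Lower Bound

**Theorem 4 (Lower bound).** *For $\rho n^{-\alpha}\le\varepsilon\le\rho/16$, every $\varepsilon$-accurate algorithm with a budget of $T$ samples has*
$$T=\Omega\left(\frac{n(\rho^2+\sigma^2)}{\varepsilon^2}\right).$$

Theorems 2 and 4 determine the minimax sample complexity in this range, for every noise level. Appendix B proves Lemmas 1–2 and Theorems 2–4.

## 4. Implementation of Locate

We run $O(N)$ searches, called *probes*. Each probe follows one large cell through $O(\log\log N)$ levels of increasingly small candidate sets. A level costs a constant number of queries per probe, so different levels must share queries.

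At a higher level, many small candidate sets fit into one matching. A large Hadamard design then averages away the lower levels. To decode a lower level, we subtract the higher ones, which requires their cells and values to high precision. The schedule below waits until this information is available.

### 4.1 Probes and Their Queries

Let $k_0$ be a sufficiently large absolute constant that is a power of $16$. Define
$$k_j=k_0^{16^j},\qquad w_j=k_j^{140},\qquad \mu_j=\tfrac14+2^{-j-2},\qquad\gamma_j=2^{-j-5}.$$
If $N\le w_0$, return all cells. Otherwise, let $J\ge1$ be the first index with $w_J\ge N$, and set $\kappa=k_{J-1}$. Then
$$\kappa^{140}<N\le\kappa^{2240}.\tag{1}$$

**Probes.** There are $w_0N$ probes. Probe $a$ draws a uniform perfect matching $D_a$. Each $f\in D_a$ receives uniform signs $s_{a,j}(f)$ for $0\le j\le J$, and uniform labels $z_{a,j}(f)\in\{0,\dots,w_j-1\}$ for $j<J$. All draws are independent. The final label $z_{a,J}(f)$ is the row index of $f$ minus one.

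A *level-$j$ class* consists of the cells of $D_a$ with a given value of $z_{a,j}$. Its *leader* is the cell with largest $|X_f|$, with ties broken in a fixed order. Its other cells form its *tail*. The *energy* of a set is the sum of $X_f^2$ over that set. A probe that is live at level $j$ holds one level-$j$ class. A dead probe contributes nothing to later queries.

To *trim* a class against other classes is to delete its cells that share a line with any of their cells.

**Groups, blocks and cohorts.** Divide the probes into $L$ consecutive *cohorts* of size $\kappa^{30}$, padding the last with dead probes. For $j<J$, divide each cohort into consecutive level-$j$ *blocks* of size $k_j^{13}$, and each block into *groups* of size $k_j$. A level-$J$ block is a whole cohort. Every level-$j$ block lies in one level-$(j+1)$ block, called its *successor*.

A group learns its next labels by the following form of the coin-weighing construction of Lindström (1965); see also Bshouty (2009).

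**Lemma 3 (Reading digits).** *Let $k\ge256$ be a power of $16$. There are explicit vectors $g_{a,d}\in\{0,\pm1\}^{2k}$, for $a\in[k]$ and $0\le d<\sqrt k$, with the following property. Let $I\subseteq[k]$ be known, and let $|v_a|\ge1/4$ for $a\in I$. Given each $v_a$ and each coordinate of $\sum_{a\in I}v_ag_{a,d_a}$ to within $k^{-3}$, all digits $d_a$ can be computed in polynomial time.*

**Elementary queries.** Consider a level-$j$ group, write $k=k_j$, and let $\tilde P_a$ be the class of probe $a$, trimmed as specified below. A next label has $4480$ digits in base $\sqrt k$. The group has $bk$ elementary queries, where $b=8961$:

- For each probe $a$, one query puts coefficient $s_{a,j+1}(f)$ on each $f\in\tilde P_a$.
- For each digit position and each $u\in[2k]$, one query puts coefficient $s_{a,j+1}(f)g_{a,d}(u)$ on each $f\in\tilde P_a$, for all probes $a$ in the group. Here $d$ is that digit of $z_{a,j+1}(f)$.

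### 4.2 Sharing Queries and Postponing Decoding

**A round.** A round has $b\kappa^{30}$ queries and serves at most one cohort at each level $j<J$. The blocks of the level-$j$ cohort occupy consecutive intervals of $bk_j^{13}$ queries. The *hosts* of a block are the higher-level blocks in that round whose intervals contain its interval.

Trim each class against the untrimmed classes of all other probes in its block and its hosts. A level-$j$ block has $H=k_j^{12}$ groups. If $q_{g,u}$ is elementary query $u$ of group $g$, the block fills its interval with
$$\omega_{u,h}\sum_{g=1}^H W_{hg}\,q_{g,u},\qquad u\in[bk_j],\ h\in[H],\tag{2}$$
where the $\omega_{u,h}$ are fresh uniform signs. The query actually asked is the sum of these contributions over all levels. Trimming ensures that it is supported on a matching.

**Decoding a block.** Decoding takes place after its hosts have finished. For each host probe that reported a cell and an estimated value, subtract from every answer that value times the coefficient the probe gave that cell. Then undo the signs and Hadamard design in (2).

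Let $\hat v_a$ be the recovered answer to the individual query of probe $a$. Apply Lemma 3 at each digit position, and give the probe the level-$(j+1)$ class with the resulting label.

Three further operations use separate queries.

**Admission test.** Probe $a$ starts with its level-$0$ class of label zero. Query this class $k_0$ times with signs $s_{a,0}$. Keep the probe if the average has absolute value at least $3/4$.

**Group test.** After a level-$j$ group is decoded, trim its new classes against one another. Let $S_a$ be the sum of $s_{a,j+1}(f)X_f$ over the trimmed class of $a$. Draw $k_j^{1/4}$ independent uniform sign vectors $(t_a)$. For each, query $\sum_at_aS_a$ a total of $k_j^{1/4}$ times. The group passes if both conditions hold:

- Every live probe has $|\hat v_a|\ge\mu_j-\gamma_j$.
- Every average answer is within $\gamma_j/2$ of $\sum_at_a\hat v_a$.

Sums are over live probes. If the group fails, all its probes die.

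**Evaluation.** A level-$J$ class has at most one cell. If the live probes of a cohort hold cells on disjoint lines, measure them with a Hadamard design of order $\kappa^{30}$. Each probe reports its cell and the estimate. Otherwise, the cohort reports nothing.

> **Algorithm 3: Locate**
>
> 1. Draw the probes and run their admission tests.
> 2. For $t=1-2^J,\dots,L-1$, ignoring cohort indices outside $[L]$:
>    - For each $j<J$, decode and test level $j$ of cohort $t+2^{J-j-1}$.
>    - Evaluate cohort $t+1$.
>    - Play a round that serves cohort $t+2^{J-j}$ at level $j$, for every $j<J$.
> 3. Return all reported cells.

The waiting times are long, but they add only $2^J$ rounds to the whole schedule. Appendix C proves that Algorithm 3 satisfies Theorem 1.

## 5. Conclusion and Future Work

We determined the minimax sample complexity of full-bandit assignment with bounded row and column norms, and attained it in polynomial time. Postponed decoding allows searches to share samples even when the rewards are unknown real numbers.

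The constants in Locate are very large, so the result is about the order of the sample complexity. It would be useful to find a practical version and to remove the knowledge of $\rho$. Other questions are to cover accuracies near or below $\rho/\sqrt n$, and to treat other combinatorial families.

## References

- Arias-Castro, E., Candès, E., and Davenport, M. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- Bshouty, N. Optimal algorithms for the coin weighing problem with a spring scale. *COLT*, 2009.
- Chen, S., Lin, T., King, I., Lyu, M., and Chen, W. Combinatorial pure exploration of multi-armed bandits. *NeurIPS*, 2014.
- Chen, W., Du, Y., Huang, L., and Zhao, H. Combinatorial pure exploration for dueling bandits. *ICML*, 2020.
- Doerr, B., Doerr, C., Spöhel, R., and Thomas, H. Playing Mastermind with many colors. *J. ACM*, 2016.
- Du, Y., Kuroki, Y., and Chen, W. Combinatorial pure exploration with full-bandit or partial linear feedback. *AAAI*, 2021.
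- El Ouali, M., Glazik, C., Sauerland, V., and Srivastav, A. On the query complexity of black-peg AB-Mastermind. *Games*, 2018.
- Glazik, C., Jäger, G., Schiemann, J., and Srivastav, A. Bounds for the static permutation Mastermind game. *Discrete Math.*, 2021.
- Hotelling, H. Some improvements in weighing and other experimental techniques. *Ann. Math. Statist.*, 1944.
- Indyk, P., Price, E., and Woodruff, D. On the power of adaptivity in sparse recovery. *FOCS*, 2011.
- Kamath, A. and Price, E. Adaptive sparse recovery with limited adaptivity. *SODA*, 2019.
- Karnin, Z. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. An empirical process approach to the union bound. arXiv:2006.11685, 2020.
- Ko, K.-I and Teng, S.-C. On the number of queries necessary to identify a permutation. *J. Algorithms*, 1986.
- Kuroki, Y., Honda, J., and Sugiyama, M. Combinatorial pure exploration with full-bandit feedback and beyond. arXiv:2012.15584, 2020.
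- Larcher, M., Martinsson, A., and Steger, A. Solving static permutation Mastermind using $O(n\log n)$ queries. *Electron. J. Combin.*, 2022.
- Lindström, B. On a combinatorial problem in number theory. *Canad. Math. Bull.*, 1965.
- Martinsson, A. Optimal schemes for combinatorial query problems with integer feedback. arXiv:2203.09496, 2022.
- Martinsson, A. and Su, P. Mastermind with a linear number of queries. arXiv:2011.05921, 2020.
- Nakos, V., Shi, X., Woodruff, D., and Zhang, H. Improved algorithms for adaptive compressed sensing. *ICALP*, 2018.
- Price, E. and Woodruff, D. Lower bounds for adaptive sparse recovery. *SODA*, 2013.

# Appendix

## A. Preliminaries

We use the following form of Hoeffding's inequality. If the $\xi_i$ are successively conditionally $1$-sub-Gaussian and the $c_i$ are fixed beforehand, then
$$\Pr\Big[\Big|\sum_ic_i\xi_i\Big|>x\Big]\le2\exp\Big(-\frac{x^2}{2\sum_ic_i^2}\Big).\tag{3}$$
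This includes independent uniform signs.

We also use König's edge-coloring theorem: a set of cells of degree $D$ can be split into $D$ matchings in polynomial time.

## B. Omitted Proofs in Section 3

Lemmas 1 and 2 share one construction. Suppose $|R|=|C|\le n/2$. Choose independent uniform injections $\bar c:R\to[n]\setminus C$ and $\bar r:C\to[n]\setminus R$. For $(i,j)\in R\times C$, define
$$Y_{ij}=\theta_{ij}+\theta_{\bar r(j)\bar c(i)}-\theta_{i\bar c(i)}-\theta_{\bar r(j)j}.\tag{4}$$
A matching in $R\times C$ gives rectangles on disjoint lines. Hence a signed query to $Y$ costs two samples.

We call the last three terms of (4) *corrections*. After conditioning on one index if needed, each correction is uniform among at least $n/2$ entries of a line. Its second moment is therefore at most $2\rho^2/n$.

### B.1 Proof of Lemma 1

If $m>n/2$, cover $R\times C$ by at most nine squares of side $\lfloor n/2\rfloor$. We may thus assume $m\le n/2$.

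Let $\eta$ be a small absolute constant, and set $N=\lfloor\eta m\tau^2/\rho^2\rfloor$. If $N<1/\eta$, then $m=O(\rho^2/\tau^2)$, and returning all cells meets every requirement. Assume $N\ge1/\eta$.

**Procedure and cost.** Form $Y$ as in (4), and put $G=\lceil m/N\rceil=O(\rho^2/\tau^2)$. Pad $2Y/\tau$ with zero lines to side $GN$. Independently partition its rows and columns uniformly into $G$ parts of size $N$. This gives $G^2$ tiles, which we split into $G$ families of $G$ tiles on disjoint lines.

In each family, run Locate on all tiles in lockstep. Answer each step by a Hadamard design whose order $H$ is the least power of two that is at least $\max\{G,8\sigma^2/\tau^2\}$. Each copy then sees conditionally $1$-sub-Gaussian noise.

The total cost is $O(GNH)=O(m(\rho^2+\sigma^2)/\tau^2)$. After discarding padding cells, the output has size $O(G^2N)=O(mG)$ and degree $O(GN^{0.99})=O(m^{0.99}G^{0.01})$.

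**Success probability.** Fix $e$ with $\tau\le\theta_e\le2\tau$, and let $X$ be its tile. Every row other than that of $e$ belongs to this tile with probability at most $N/m$. Two such rows both belong with probability at most $(N/m)^2$. The same holds independently for columns. Therefore
$$\mathbb E\|X\|_F^2\le\frac{16}{\tau^2}\Big(4\tau^2+\frac{2\rho^2N}{m}+\frac{\rho^2N^2}{m}+\frac{6\rho^2N^2}{n}\Big)=O(\eta N).$$
By Markov's inequality, $\|X\|_F^2\le N$ except with probability $O(\eta)$.

Call an entry of $\theta$ *visible* if its magnitude is at least $\tau/32$. A line has at most $V=1024\rho^2/\tau^2$ visible entries, and $VN/m=O(\eta)$.

The tile uses at most $2N$ distinct corrections of the last two types in (4). Except with probability $(2N+1)2V/n=O(\eta)$, none of them is visible, and neither is the first correction of $e$. In that case $X_e\in[1,5]$. Moreover, a big cell $(i,j)$ of $X$ requires $\theta_{ij}$ or $\theta_{\bar r(j)\bar c(i)}$ to be visible.

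These two kinds of entries form two submatrices of $\theta$. In each, the expected number of pairs of visible entries on a common line is
$$O\big(N\,(VN/m+(VN/m)^2)\big)=O(\eta N).$$
Except with probability $O(\eta)$, both counts are at most $N/2$. Every line of either submatrix then has at most $\sqrt N+1\le2\sqrt N$ visible entries. Hence every line of $X$ has at most $4\sqrt N$ big cells.

For small enough $\eta$, with probability at least $1/2$, the tile is regular and $X_e\in[1,5]$. Theorem 1 gives overall success probability at least $1/8$. ∎

### B.2 Proof of Lemma 2

Split $\Gamma$ into at most $3D$ nonempty matchings of size at most $n/2$. For each matching $Q$, form (4) on its rows and columns. Measure $(Y_e)_{e\in Q}$ by a Hadamard design whose order is the least power of two that is at least $\max\{|Q|,112\sigma^2\zeta^{-2}\ln n\}$.

Repeat with fresh injections $K$ times, where $K\ge14/(1-2\alpha)$ is an odd constant, and take medians. This has the stated cost.

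By (3), each measurement error exceeds $\zeta/2$ with probability at most $2n^{-7}$. The second-moment bound on corrections gives
$$\Pr[|Y_e-\theta_e|>\zeta/2]=O\big(\rho^2/(n\zeta^2)\big)=O(n^{2\alpha-1}).$$
The probability that this happens in at least half of the repetitions is $O(n^{-7})$. A union bound over at most $n^2$ cells completes the proof. ∎

### B.3 Proof of Theorem 2

Since $\sum_s s4^{-s}<\infty$, the searches cost $O(n(\rho^2+\sigma^2)/\zeta^2)$, and $|\Gamma|=O(n\rho^2/\zeta^2)$. The degree of $\Gamma$ is
$$O(n^{0.99+0.02\alpha}\ln^2n)=o(n/\ln^2n).\tag{5}$$
Thus Estimate also fits the stated budget.

Fix $e\in\pi^*$. If $2^s\zeta\le\theta_e<2^{s+1}\zeta$ with $s\ge1$, then $e$ is missed with probability at most $(7/8)^{6s}\le2^{-s}$. The expected loss from missing it is at most $2\zeta$. The same bound on the loss holds when $\theta_e<2\zeta$.

Let $M^+$ consist of the positive cells of $\pi^*\cap\Gamma$. We have shown that $\mathbb E\,\theta(M^+)\ge\theta(\pi^*)-2\zeta n$. When Estimate succeeds, Step 4 finds a matching of true weight at least $\theta(M^+)-2\zeta n$. Its failure costs at most $2\rho n\cdot n^{-3}$ in expectation.

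If $m$ rows remain, Cauchy–Schwarz shows that a uniform completion has expected weight at least $-\rho\sqrt m$. The total expected loss is therefore at most
$$4\zeta n+\rho\sqrt n+2\rho n^{-2}\le\varepsilon n .$$
Every subroutine takes time polynomial in the sample bound. ∎

### B.4 Proof of Theorem 3

**Exploration.** In one attempt, some call to Estimate fails with probability $O(n^{-3}\ln n)$. Until such a failure, the accepted cells are exactly those of $\pi^*\cap\Gamma$.

Ignore the sample cap for now. Let $m_i$ be the number of rows left after $i$ iterations, and set $m_i=0$ after an estimation failure. Lemma 1 gives $\mathbb E m_i\le n(7/8)^i$. Thus the iteration limit prevents completion with probability $o(1)$.

The searches and the $|\Gamma|$ terms of Lemma 2 have total expected cost $O(n(\rho^2+\sigma^2)/\Delta^2)$, up to the first estimation failure. By (5), the degree terms obey the same bound over all iterations. For large $C_0$, Markov's inequality bounds the probability of reaching the cap by $1/4+o(1)$. An attempt therefore produces $\pi^*$ with probability at least $1/2$.

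**Verification.** If $\pi=\pi^*$, each tested rectangle has value at least $\Delta-3\Delta/8=5\Delta/8$.

Otherwise, choose $i$ with $(i,\pi(i))\notin\pi^*$. At least one of $(i+1,\pi(i+2))$ and $(i+1,\pi(i+3))$ is outside $\pi^*$. All entries are at least $-\Delta/8$, so the corresponding rectangle has value at most $\Delta/2$. Accurate estimates distinguish the two cases. The total error probability is at most $\sum_a\delta2^{-a-2}\le\delta$.

Each tested rectangle shares a line with $O(1)$ others. The rectangles therefore split into $O(1)$ families on disjoint lines. Hadamard designs implement Step 4 with
$$O\big(n+\sigma^2\Delta^{-2}(a+\ln(n/\delta))\big)$$
samples. Each attempt ends the algorithm with conditional probability at least $7/16$. Summing the costs against this geometric tail proves the theorem. ∎

### B.5 Proof of Theorem 4

We adapt the coordinate-wise testing argument of Arias-Castro et al. (2013), with a Gaussian background as in Price & Woodruff (2013).

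Set $\Delta=8\varepsilon\le\rho/2$, $m=\lfloor n/2\rfloor$ and $\lambda=\max\{\rho,\sigma\}$. Let $M$ be a uniform matching of size $m$, with indicator matrix $\chi_M$. Take $\theta=\Delta\chi_M+Z$, as follows.

- If $\sigma\ge\rho$, let $Z=0$ and use Gaussian observation noise of variance $\sigma^2$.
- If $\sigma<\rho$, use no observation noise, and let $Z$ have independent $\mathcal N(0,\rho^2/(16n))$ entries.

In both cases, the line-norm assumption holds with probability $1-o(1)$. On the remaining inputs, we stop the algorithm after $T$ samples if necessary.

Fix the learner's coins. For a matching $M'$, let $P_{M'}$ be the law of the observations with $M'$ in place of $M$, averaged over $Z$. We claim that
$$\sum_e\mathrm{KL}(P_{M'}\|P_{M'+e})\le8nT\Delta^2/\lambda^2,\tag{6}$$
where $e$ ranges over the cells that can be added to $M'$.

In the first case, a sample containing $e$ contributes $\Delta^2/(2\sigma^2)$ to its divergence, and each sample contains $n$ cells.

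In the second case, apply Gram–Schmidt to the successive assignment vectors, omitting dependent ones. This gives equivalent observations along orthonormal vectors $v_t$. Given the past, observation $t$ is Gaussian with mean $\Delta\langle v_t,\chi_{M'}\rangle$ and variance $\rho^2/(16n)$. It contributes $8n\Delta^2v_{t,e}^2/\rho^2$ to the divergence for $e$. Summing over $e$ and $t$ proves (6).

Generate $M$ by drawing a uniform matching $M'$ of size $m-1$ and adding a uniform available cell $e$. At least $n^2/4$ cells are available, while the output contains only $n$ cells. Pinsker's and Jensen's inequalities give
$$\frac{\mathbb E|M\cap\hat\pi|}{m}=\Pr[e\in\hat\pi]\le\frac4n+\sqrt{\frac{16T\Delta^2}{n\lambda^2}}.$$
If $T\le n\lambda^2/(256\Delta^2)$, this is at most $1/3$.

Put $Z^*=\max_\pi|Z(\pi)|$. The Gaussian maximal inequality gives $\mathbb EZ^*\le\rho\sqrt{n\ln n}=o(\varepsilon n)$. Since $M$ extends to an assignment, the loss is at least $\Delta(m-|M\cap\hat\pi|)-2Z^*$. Its expectation, restricted to inputs satisfying the norm assumption, is at least
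$$(2/3-o(1))\Delta m-o(\varepsilon n)>\varepsilon n .$$
This contradicts $\varepsilon$-accuracy. Hence $T>n\lambda^2/(256\Delta^2)$. ∎

## C. Omitted Proofs in Section 4

### C.1 Proof of Lemma 3

Let $\ell=1+\log_2k$, which is odd. Index the $2k$ coordinates by $u\in\{0,1\}^\ell$. Exactly $k$ subsets $A_1,\dots,A_k$ of $[\ell]$ have size greater than $\ell/2$, and each satisfies $2^{|A_a|}\ge\sqrt k$.

Write $\chi_A(u)=(-1)^{\sum_{i\in A}u_i}$. Set $g_{a,d}(u)=\chi_{A_a}(u)$ if the restriction of $u$ to $A_a$ is among the first $d$ strings in lexicographic order. Set it to zero otherwise. Then
$$\langle\chi_{A_a},g_{a,d}\rangle=d\,2^{\ell-|A_a|},\qquad\langle\chi_A,g_{a,d}\rangle=0\quad\text{if }A\not\subseteq A_a .$$

Let $\hat v_a$ be the given estimates. The observed vector differs from $\sum_{a\in I}\hat v_ag_{a,d_a}$ by at most $(k+1)k^{-3}$ in each coordinate.

Process $a\in I$ in decreasing order of $|A_a|$. Subtract the terms already decoded and take the inner product with $\chi_{A_a}$. All other undecoded terms vanish. The result is $\hat v_ad_a2^{\ell-|A_a|}$, with error at most $2k(k+1)k^{-3}<1/10$. Since $|\hat v_a|>1/5$, choosing the closest digit recovers $d_a$. ∎

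### C.2 Schedule and Query Count

Cohort $c$ is served at level $j$ in iteration $c-2^{J-j}$. That level is decoded in iteration $c-2^{J-j-1}$, just before the next level is served or the cohort is evaluated.

A host at level $i>j$ belongs to cohort
$$c'=c-2^{J-j}+2^{J-i}\le c-2^{J-j-1}.$$
It is evaluated in iteration $c'-1$, before it is needed. Thus the schedule is well defined.

By (1) and $2^J\le\kappa$, the rounds use at most $(L+2^J)b\kappa^{30}=O(N)$ queries. Admission and evaluation use $O(N)$ queries. The group tests use $O(N\sum_jk_j^{-1/2})=O(N)$.

The output has at most $w_0N$ cells and is a union of $L$ matchings. By (1), $L=O(N^{1-30/2240})=O(N^{0.99})$. All operations take polynomial time.

### C.3 Good Blocks

Assume that $X$ is regular, and fix $e$ with $1\le|X_e|\le5$. Let $\mathcal A_a$ be the event that the initial class of probe $a$ contains $e$. These events are independent, and each has probability $1/(w_0N)$.

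Fix a probe $a_0$. Until the last step of the proof, all probabilities are conditional on $\mathcal A_{a_0}$. In this subsection, constants in $O(\cdot)$ do not depend on $k_0$.

Let $E_a$ be the energy of $D_a$. For every probe,
$$\mathbb E E_a\le25+\frac N{N-1}\le27.\tag{7}$$
The matching $D_a$ has at most $16E_a$ big cells. At any level $j<J$, two distinct cells of $D_a$ have equal labels with probability $1/w_j$.

An admission test is *reliable* if its average noise is at most $1/8$ in magnitude. For a group test after level $j$, put $\nu_a=S_a-\hat v_a$. This test is *reliable* if all its average noises are at most $\gamma_j/4$ in magnitude, and some sign vector satisfies
$$\Big|\sum_at_a\nu_a\Big|\ge\max_a|\nu_a| .$$
Each sign vector has this property with probability at least $1/2$. Writing $h=k_j^{1/4}$, a group test is unreliable with probability at most
$$2^{-h}+2h\exp(-h\gamma_j^2/32).\tag{8}$$
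Since $1/\gamma_j\le\log_2k_j$, this decays faster than any fixed power of $k_j$.

**Definition 2 (Good block).** A block at level $j<J$, with $k=k_j$, is *good* if the following conditions hold.

- **(G1)** Every level-$j$ class of each of its probes has tail energy at most $k^{-44}$.
- **(G2)** All tests governing entry of its probes into level $j$ are reliable. In these tests, the retained tail of each class contributes at most $k^{-14}$ in magnitude.
- **(G3)** Let $a$ be one of its probes. Let $a'\ne a$ lie in the block or in a host, at level $i\ge j$. No big cell of $D_a$ shares a line with the level-$i$ class of a big cell of $D_{a'}$.
- **(G4)** In each elementary query, the retained tail of each probe contributes at most $k^{-14}$ in magnitude.
- **(G5)** In each recovered elementary answer, noise and lower levels together contribute at most $k^{-3}/2$ in magnitude.

A level-$J$ block is *good* if its entry tests are reliable, no two of its probes have big cells on a common line, and its evaluation errors are at most $\kappa^{-14}$. Its classes have empty tails.

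**Lemma 4.** *A block at level $j<J$ is good with probability at least $1-1/k_j$. A level-$J$ block is good with probability at least $1-1/\kappa$.*

*Proof.* First let $j<J$ and $k=k_j$.

**(G1).** The square of the tail energy of a class is at most $\sum_{f\ne f'}X_f^2X_{f'}^2$, summed over ordered pairs in that class. Given $D_a$, the expected sum of these squares over all classes is thus at most $E_a^2/w_j$. Splitting according to whether $E_a>k^{15}$, a probe violates (G1) with probability at most
$$27k^{-15}+k^{30+88-140}.$$
A union bound over $k^{13}$ probes gives $O(k^{-2})$.

**(G2).** Reliability follows from (8) and a union bound, or from (3) when $j=0$.

For the tails, condition on all matchings and labels, and assume (G1). A tested group has at most $k$ probes, so there are at most $(w_j+1)^k$ choices of their classes and live statuses. Each choice fixes the trimmed tails. The signs $s_{a,j}$ are independent of these sets. By (3), the probability that any choice violates the tail bound is at most
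$$2k^{13}(w_j+1)^k e^{-k^{16}/2}=O(k^{-2}).$$

**(G3).** Fix $a$ and $a'$. Their matchings are independent, and at least one is unaffected by the conditioning. Regularity and (7) show that the expected number of pairs of their big cells on a common line is $O(N^{-1/2})$.

Now take big cells $f\in D_a$ and $f'\in D_{a'}$ on disjoint lines. At most two cells of $D_{a'}$ lie on the lines of $f$. Each has the level-$i$ label of $f'$ with probability $1/w_i$. By (1) and (7), this pair of probes violates (G3) with probability
$$O(N^{-1/2}+w_i^{-1})=O(k_i^{-70}).$$
There are at most $k_i^{26}$ pairs for each $i\ge j$. The total is $O(k^{-44})$.

**(G4).** Condition on all matchings and labels and on the history before the round. This fixes the trimmed classes, while the signs $s_{a,j+1}$ are still unused. Under (G1), each tail contribution exceeds $k^{-14}$ with probability at most $2e^{-k^{16}/2}$. There are at most $bk^{14}$ such contributions.

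**(G5).** Let $U_x$ be the contribution of lower levels to query $x$ of the block. It involves a fixed set of at most $\sum_{i<j}k_i^{13}\le k$ probes, whose signs are fresh. By (7), $\mathbb EU_x^2\le27k$. Hence
$$\sum_xU_x^2\le k^{16}$$
except with probability $O(k^{-2})$.

The block's signs $\omega$ are independent of the $U_x$. Decoding multiplies each relevant $U_x$ by a uniform sign and divides by $k^{12}$. On the event above, (3) bounds the probability of a contribution larger than $k^{-3}/4$ by $2e^{-k^2/32}$. The decoded noise is $k^{-6}$-sub-Gaussian and satisfies the same bound. We take a union bound over the $bk^{13}$ recovered answers.

Altogether, the failure probability is $O(k^{-2})$, which is at most $1/k$ for large $k_0$.

For a level-$J$ block, (8) handles reliability. The common-line calculation in (G3) gives failure probability $O(\kappa^{60}N^{-1/2})=O(\kappa^{-10})$. Evaluation errors are $\kappa^{-15}$-sub-Gaussian, so one exceeds $\kappa^{-14}$ with probability at most $2\kappa^{30}e^{-\kappa^2/2}$. ∎

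### C.4 Proof of Theorem 1

Call a level-$J$ block *perfect* if it is good. Call a level-$j$ block, $j<J$, *perfect* if it is good, its successor is perfect, and its level-$(j+1)$ host is perfect whenever that host exists.

Within a round, cohort indices decrease with the level. Thus a block with no level-$(j+1)$ host has no higher host either. The intervals are nested, so all hosts of a perfect block are perfect.

**Lemma 5.** *In a good level-$j$ block, every probe live at level $j$ has a leader of magnitude at least $\mu_j$. If the block is perfect, every such probe eventually reports this leader, with value error at most $\kappa^{-14}$.*

*Proof.* For $j=0$, a reliable admission test certifies a signed sum of magnitude at least $5/8$. By (G2), the leader has magnitude at least $1/2=\mu_0$.

For $j\ge1$, passing a reliable group test implies $|\nu_a|\le\gamma_{j-1}$ for every live probe. Hence $|S_a|\ge\mu_{j-1}-2\gamma_{j-1}$. The tail contributes at most $\gamma_{j-1}$, so the leader has magnitude at least $\mu_{j-1}-3\gamma_{j-1}\ge\mu_j$.

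We prove the second statement by downward induction on $j$. At level $J$, the live leaders are big and lie on disjoint lines. Evaluation therefore reports them with the required accuracy.

Let $j<J$, write $k=k_j$, and let $f_a$ be the leader of a live probe $a$. All live classes in the block and its hosts have big leaders. By (G3), trimming removes none of these leaders.

By induction, every live host probe reports its leader accurately. By (G4), the error left in one answer after subtracting the hosts is at most
$$\sum_{j<i<J}k_i^{13}\big(k_i^{-14}+\kappa^{-14}\big)\le4k^{-16}.$$
Decoding takes a signed average and does not increase this bound. The group's own tails add at most $k^{-13}$, and (G5) adds at most $k^{-3}/2$.

Each recovered answer is therefore within $k^{-3}$ of the contribution of the group's leaders alone. Lemma 3 applies with $v_a=s_{a,j+1}(f_a)X_{f_a}$ and recovers every label $z_{a,j+1}(f_a)$.

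The new class of probe $a$ thus contains $f_a$. The successor is good, so this class has tail energy below $1/16$. Since $f_a$ is big, it is again the leader. The successor's condition on common lines ensures that the group test does not trim it. Consequently,
$$|\hat v_a|\ge\mu_j-k^{-3}\ge\mu_j-\gamma_j,\qquad\sum_a|\nu_a|\le k\big(k^{-3}+k_{j+1}^{-14}\big)\le\gamma_j/4 .$$
The test is reliable because the successor is good, so the group passes. Applying the induction hypothesis to the successor completes the proof. ∎

Let $p_j$ be the largest probability that a given level-$j$ block is not perfect. Lemma 4 gives $p_J\le1/\kappa$ and $p_j\le1/k_j+2p_{j+1}$. For large $k_0$,
$$p_0\le\sum_{j<J}\frac{2^j}{k_j}+\frac{2^J}{k_{J-1}}\le\frac14 .$$

Suppose the level-$0$ block of $a_0$ is perfect. By (G1), $e$ is the leader of its initial class. By (G2) and $|X_e|\ge1$, the probe passes admission. By Lemma 5, it reports $e$. Thus
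$$\Pr[a_0\text{ reports }e\mid\mathcal A_{a_0}]\ge3/4 .$$

Finally, remove the conditioning. The bound holds for each of the $w_0N$ probes, so Bonferroni's inequality gives
$$\Pr[e\text{ is reported}]\ge\frac34\sum_a\Pr[\mathcal A_a]-\sum_{a<a'}\Pr[\mathcal A_a\cap\mathcal A_{a'}]\ge\frac34-\frac12=\frac14 .$$
Together with Section C.2, this proves Theorem 1. ∎
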